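\documentclass[twocolumn,10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\db}{\mathbf{db}}
\newcommand{\blk}{\mathbf{b}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\rs}{\mathbf{s}}
\newcommand{\rt}{\mathbf{t}}
\newcommand{\key}[1]{\mathsf{key}(#1)}
\newcommand{\vars}[1]{\mathsf{vars}(#1)}
\newcommand{\cqa}[1]{\mathsf{CERTAINTY}(#1)}
\newcommand{\att}{\rightsquigarrow}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\PTIME}{\textup{\textbf{P}}}
\newcommand{\coNP}{\textup{\textbf{coNP}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{\bf A Short Proof of the Tractability Frontier for\\
Certain Answers to Conjunctive Queries without Self-Join}
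\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A database that violates its primary keys is repaired by keeping one fact for each key value.
The problem $\cqa{q}$ asks whether a fixed Boolean query $q$ holds in all repairs of a given database.
For acyclic conjunctive queries without self-join, Wijsen proved in 2013 that this problem is \coNP-complete if the attack graph of $q$ has a strong cycle, and is in \PTIME\ if all cycles of that graph are weak and terminal.
Koutris and Wijsen later removed the words ``acyclic'' and ``terminal.''
We give a short proof of the resulting dichotomy for all Boolean conjunctive queries without self-join.
The lower bound is a direct reduction from 3-colorability.
For the upper bound, we treat one strong component of the attack graph at a time.
A component with $k$ atoms gives rise to forbidden sets of $k$ facts, and we show that the facts of a repair can be picked in such an order that a forbidden set can only appear as $k$ consecutive picks.
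It is therefore enough to remember the last $k$ picks.
The only outside result used is the hardness of 3-colorability.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a database holds several facts with the same primary key value, we may regard them as alternatives, one of which is true.
Such a group of facts is a \emph{block}, and a choice of one fact per block is a \emph{repair}.
Consistent query answering~\cite{ABC99} accepts an answer only if all repairs support it.
For a fixed Boolean query $q$, this gives the decision problem $\cqa{q}$, whose input is the database.

\begin{figure}[t]\centering\small
\begin{tabular}{c|ll}
$R_1$ & \underline{student} & tutor\\\cline{2-3}
 & Ann & Carl\\
 & Ann & Dora\\\cline{2-3}
 & Bob & Carl\\
 & Bob & Dora
\end{tabular}\quad
\begin{tabular}{c|ll}
$R_2$ & \underline{tutor} & student\\\cline{2-3}
 & Carl & Ann\\
 & Carl & Bob\\\cline{2-3}
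 & Dora & Ann\\
 & Dora & Bob
\end{tabular}
\caption{An uncertain database with four blocks.}\label{fig:db}
\end{figure}

In Fig.~\ref{fig:db}, each student has asked for one tutor and each tutor for one student, but the records conflict.
The query $\exists x\exists y\,(R_1(\underline{x},y)\land R_2(\underline{y},x))$ says that two people have asked for each other.
It fails in two of the sixteen repairs, so it is not certain.

From now on, \emph{query} means Boolean conjunctive query without self-join.
Wijsen~\cite{Wij13} divided the cycles in the \emph{attack graph} of an acyclic query into weak and strong ones, and proved two main theorems.
A strong cycle makes $\cqa{q}$ \coNP-complete \cite[Theorem~2]{Wij13}.
If all cycles are weak and terminal, meaning that no attack leaves a cycle, then $\cqa{q}$ is in \PTIME\ \cite[Theorem~3]{Wij13}.
He conjectured that terminality is unnecessary.
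Koutris and Wijsen~\cite{KW17} confirmed this and extended both bounds to cyclic queries.

This paper gives a simpler proof of these results in their general form.
\begin{enumerate}
\item
If the attack graph of a query $q$ has a strong cycle, then $\cqa{q}$ is \coNP-complete (Theorem~\ref{thm:hard}).
We reduce from 3-colorability in a single step.
\item
Otherwise, $\cqa{q}$ is in \PTIME\ (Theorem~\ref{thm:easy}).
This is where earlier proofs are long.
Ours never modifies the query or the database.
It isolates one property of a strong component, which we call \emph{branching}, and then builds a repair greedily under one invariant.
\end{enumerate}

Section~\ref{sec:related} compares our proof with earlier ones and says what it borrows.
Sections~\ref{sec:prelim} and~\ref{sec:attack} fix the definitions.
The two theorems are proved in Sections~\ref{sec:hard} and~\ref{sec:easy}, and Section~\ref{sec:discussion} discusses consequences and limits.
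An appendix contains two short arguments that relate our statements to the literature.

\section{More Related Work}\label{sec:related}

The classification of the problems $\cqa{q}$ began with Fuxman and Miller~\cite{FM07}.
Wijsen~\cite{Wij12} used attack graphs to characterize first-order expressibility for acyclic queries.
Kolaitis and Pema~\cite{KP12} obtained a dichotomy for two atoms, using Minty's algorithm for independent sets in claw-free graphs~\cite{Min80}.
Both main theorems of~\cite{Wij13} rely on~\cite{KP12}, and the upper bound also relies on~\cite{Wij12}.
Koutris and Suciu~\cite{KS14} obtained a dichotomy for simple keys.

The general upper bound of Koutris and Wijsen~\cite{KW17} proceeds by a sequence of reductions, which add consistent relations to the query and eliminate cycles of an auxiliary Markov graph.
A refinement gives membership in logarithmic space~\cite{KW21}.

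The closest work, and the simplest treatment of the general upper bound that we know, is by Figueira, Padmanabha, Segoufin, and Sirangelo~\cite{FPSS25}.
They replace the reductions with one fixpoint computation on small sets of facts.
Its correctness is shown by contradiction, by moving among minimal repairs so as to produce an infinite sequence of distinct facts.
The authors describe this proof as ``arguably as complex'' as that of Koutris and Wijsen.
Our Lemmas~\ref{lem:branching} and~\ref{lem:window} take the place of that argument, and they also yield the correctness of the fixpoint algorithm for queries without strong cycle (Corollary~\ref{cor:cert}).

Several ingredients below are not new, although we prove all of them.
The valuations in Theorem~\ref{thm:hard} are those of~\cite{Wij13}, written componentwise so that the case analysis disappears.
The statements of Lemmas~\ref{lem:basic} and~\ref{lem:two} are essentially in~\cite{Wij13,KW17}.
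Lemmas~\ref{lem:swap} and~\ref{lem:frugal} adapt the exchange argument and the frugal repairs of~\cite{Wij12,KS14,KW17}.
Strong components are used in~\cite{KW17}, and an induction over groups of atoms that determine one another is used in~\cite{FPSS25}.
Our window systems are a variant of strategies in the existential pebble game~\cite{KV00}, and play the role of the complement of the fixpoint in~\cite{FPSS25}.
To our knowledge, the branching property and the order of picks in Lemma~\ref{lem:window} are new.

\section{Preliminaries}\label{sec:prelim}

\head{Facts, blocks, and repairs.}
Each relation name has an arity and a set of primary key positions, which we underline.
The arguments of an \emph{atom} $F$ are variables or constants, possibly repeated.
We write $\vars{F}$ for its variables and $\key{F}$ for those in key positions.
A \emph{fact} is an atom without variables.
Facts are \emph{key-equal} if they have the same relation name and agree on the key positions.

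An \emph{uncertain database} $\db$ is a finite set of facts, and its \emph{blocks} are its classes under key-equality.
A subset of $\db$ is \emph{consistent} if it has at most one fact from each block, and is a \emph{repair} if it has exactly one.
For a repair $\rr$ and a consistent set $T\subseteq\db$, let $\rr[T]$ be the repair that includes $T$ and coincides with $\rr$ on the blocks that $T$ does not meet.
We abbreviate $\rr[\{B\}]$ to $\rr[B]$.

\head{Queries.}
A \emph{query} $q$ is a finite set of atoms with pairwise distinct relation names.
For $p\subseteq q$, let $\vars{p}$ be the set of variables in $p$.
A \emph{$p$-fact} is a fact whose relation name occurs in $p$.
A \emph{valuation} maps $\vars{q}$ to constants, and is applied to atoms and sets of atoms in the usual way.
A set of facts \emph{satisfies} $q$ if it includes $\theta(q)$ for some valuation $\theta$.
The problem $\cqa{q}$ consists of the uncertain databases all of whose repairs satisfy $q$.
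It is in \coNP, since a repair that does not satisfy $q$ can be guessed and checked.

\head{Closed sets.}
A set $X$ of variables is \emph{closed under} an atom $F$ if $\key{F}\subseteq X$ implies $\vars{F}\subseteq X$.
For valuations $\theta$ and $\mu$, the facts $\theta(F)$ and $\mu(F)$ are key-equal exactly when the valuations agree on $\key{F}$, and equal exactly when they agree on $\vars{F}$.
The next lemma is therefore immediate.

\begin{lemma}\label{lem:agree}
Let $\Theta$ be a nonempty set of valuations, and let $X$ be the set of variables on which they all agree.
If $X$ is not closed under $F$, then the facts $\theta(F)$, $\theta\in\Theta$, are key-equal but not all equal.
\end{lemma}

\section{Attack Graph}\label{sec:attack}

Fix a query $q$.
We use the attack graph of~\cite{KW17}, which does not require a join tree.

\begin{definition}
For $F\in q$, let $F^{+}$ be the smallest superset of $\key{F}$ closed under all atoms of $q\setminus\{F\}$.
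Let $F^{\boxplus}$ be the smallest superset of $\key{F}$ closed under all atoms of $q$.
Thus $F^{+}\subseteq F^{\boxplus}$.

The atom $F$ \emph{attacks} an atom $G\neq F$, written $F\att G$, if there is a sequence of atoms of $q$ from $F$ to $G$ in which any two consecutive atoms share a variable outside $F^{+}$.
Such a sequence is a \emph{witness}.
The \emph{attack graph} has the atoms as vertices and the attacks as edges.
An attack $F\att G$ is \emph{weak} if $\key{G}\subseteq F^{\boxplus}$, and \emph{strong} otherwise.
A directed cycle is \emph{strong} if it contains a strong attack, and \emph{weak} otherwise.
\end{definition}

For acyclic queries, this is the attack graph of~\cite{Wij13}; see Appendix~\ref{app:tree}.

\begin{example}
Let $q=\{F,G\}$ with $F=R_1(\underline{x},y)$ and $G=R_2(\underline{y,z},x)$.
Then $F^{+}=\{x\}$, $F^{\boxplus}=\{x,y\}$, and $G^{+}=\{y,z\}$.
The atoms attack each other, and $F\att G$ is strong because $z\notin F^{\boxplus}$.
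Deleting $z$ gives the query of Section~\ref{sec:intro}, in which both attacks are weak.
\end{example}

Let $q_F$ consist of $F$ and the atoms that $F$ attacks.

\begin{lemma}\label{lem:basic}
Let $F,G\in q$.
\begin{enumerate}
\item $\vars{q_F}\cap\vars{q\setminus q_F}\subseteq F^{+}$.
\item If $F\att G$, then $\vars{F}\nsubseteq F^{+}$ and $\key{G}\nsubseteq F^{+}$.
\end{enumerate}
\end{lemma}
\begin{proof}
An atom that shares a variable outside $F^{+}$ with an atom of $q_F$ is itself in $q_F$.
This gives item~1.
For item~2, the first step of a witness shows $\vars{F}\nsubseteq F^{+}$, and the last step shows $\vars{G}\nsubseteq F^{+}$.
As $F^{+}$ is closed under $G$, it cannot include $\key{G}$.
\end{proof}

\section{Intractability}\label{sec:hard}

We first pass to a cycle of length two.

\begin{lemma}\label{lem:two}
If the attack graph of $q$ has a strong cycle, then there are atoms $F,G$ such that $F\att G$ is a strong attack and $G\att F$.
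\end{lemma}
\begin{proof}
Suppose that $F$ strongly attacks $G$ and that $G$ does not attack $F$.
We show that $F$ strongly attacks every atom $H$ attacked by $G$.
The lemma follows by starting with a strong attack on the cycle and advancing $G$ along the cycle until it attacks $F$.

Let $U=\vars{q_G}\setminus G^{+}$.
By Lemma~\ref{lem:basic}, atoms outside $q_G$ have no variable in $U$, whereas each atom attacked by $G$ has a key variable in $U$.
Put $X=F^{\boxplus}\setminus U$.
Since $F\notin q_G$, we have $\key{F}\subseteq X$.
An atom $I$ with $\key{I}\subseteq X$ is not attacked by $G$, and it differs from $G$ because $F\att G$ is strong.
So $I\notin q_G$, which gives $\vars{I}\subseteq X$.
Thus $X$ is closed under all atoms, and hence $X=F^{\boxplus}$.
In other words, $U$ is disjoint from $F^{\boxplus}$, and so from $F^{+}$.

Consecutive atoms in a witness for $G\att H$ share a variable of $U$.
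Appending this witness to one for $F\att G$ therefore shows $F\att H$.
This attack is strong because $\key{H}$ meets $U$.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $q$ be a Boolean conjunctive query without self-join whose attack graph has a strong cycle.
Then $\cqa{q}$ is \coNP-complete.
\end{theorem}
\begin{proof}
Deciding whether a graph is 3-colorable is \textbf{NP}-complete~\cite{GJS76}.
Given a graph $(V,E)$, which we may assume has no isolated vertices, we construct a database that has a repair falsifying $q$ exactly when the graph is 3-colorable.

Take $F,G$ from Lemma~\ref{lem:two}, and put
\[
X_1=G^{+},\qquad X_2=F^{+},\qquad X_3=F^{\boxplus}.
\]
Consider all triples $a=(v,c,e)$ with $e\in E$, $v\in e$, and $c\in\{1,2,3\}$.
For a variable $u$, let $\theta_a(u)$ be the constant obtained from $a$ by blanking out the $i$th component for each $i$ such that $u\in X_i$.
Let $\db=\bigcup_a\theta_a(q)$.
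This database is computable in polynomial time.

Say that a set $Y$ of variables \emph{reveals} component $i$ if $Y\nsubseteq X_i$.
Then $\theta_a$ and $\theta_{a'}$ agree on $Y$ exactly when $a$ and $a'$ agree on the components that $Y$ reveals.
For $H\notin\{F,G\}$, every $X_i$ is closed under $H$, so $\key{H}$ and $\vars{H}$ reveal the same components.
Hence each fact $\theta_a(H)$ is alone in its block and belongs to every repair.
For $F$ and $G$, the revealed components are as follows.
\[
\begin{array}{cccc}
\key{F}&\vars{F}&\key{G}&\vars{G}\\\hline
v& v,c & c,e & v,c,e
\end{array}
\]
The entries present come from Lemma~\ref{lem:basic}(2), applied to both attacks, and from $\key{G}\nsubseteq F^{\boxplus}$.
The absent ones come from $\key{F}\subseteq F^{+}$, $\vars{F}\subseteq F^{\boxplus}$, and $\key{G}\subseteq G^{+}$.

A repair thus amounts to a color $f(v)$ for each vertex $v$, together with an endpoint $g(c,e)\in e$ for each color $c$ and edge $e$.
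It contains $\theta_{(v,c,e)}(F)$ exactly when $f(v)=c$, and $\theta_{(v,c,e)}(G)$ exactly when $g(c,e)=v$.
We claim that it satisfies $q$ if and only if
\begin{equation}\label{eq:clash}
f(g(c,e))=c\quad\text{for some $c$ and $e$.}
\end{equation}

If (\ref{eq:clash}) holds, the repair includes $\theta_{(g(c,e),c,e)}(q)$.
Conversely, suppose that it includes $\mu(q)$.
As $q$ has no self-join, each $H\in q$ has a triple $a_H$ with $\mu(H)=\theta_{a_H}(H)$.
If $H$ and $I$ share a variable outside $X_i$, then $a_H$ and $a_I$ have the same $i$th component.
Following witnesses for $G\att F$ and $F\att G$, we find that $a_F$ and $a_G$ have the same vertex and the same color.
Writing $a_G=(v,c,e)$, we get $f(v)=c$ and $g(c,e)=v$, which is~(\ref{eq:clash}).

Given $f$, some $g$ makes (\ref{eq:clash}) false exactly when every edge has, for every color $c$, an endpoint not colored $c$.
This says that $f$ is a proper coloring.
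\end{proof}

\section{Tractability}\label{sec:easy}

\begin{theorem}\label{thm:easy}
Let $q$ be a Boolean conjunctive query without self-join whose attack graph has no strong cycle.
Then $\cqa{q}$ is in \PTIME.
\end{theorem}

The empty database is a trivial input, so we fix a nonempty uncertain database $\db$.
Section~\ref{sec:sure} defines the sets of facts that the algorithm computes.
Section~\ref{sec:component} turns one step of the computation into a problem of avoiding forbidden sets, and Section~\ref{sec:window} solves that problem.

\subsection{Sure Matches}\label{sec:sure}

\begin{definition}
Let $p\subseteq q$.
A \emph{match} of $p$ is a subset of $\db$ of the form $\theta(p)$.
For a repair $\rr$, let
\[
M_p(\rr)=\{\theta(p)\mid\theta(q)\subseteq\rr\}.
\]
A match $S$ of $p$ is \emph{sure} if $S\in M_p(\rr)$ for every repair $\rr\supseteq S$.
The set $p$ is \emph{unattacked} if no atom of $q\setminus p$ attacks an atom of $p$.
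\end{definition}

Since $q$ has no self-join, a match of $p$ is consistent and has exactly one fact for each atom of $p$.
Every match of $q$ is sure.
At the other extreme, the only match of $p=\emptyset$ is the empty set, and it is sure exactly when $\db\in\cqa{q}$.

\begin{lemma}\label{lem:swap}
Let $p$ be unattacked, let $\rr$ be a repair with $\theta(q)\subseteq\rr$, and let $G\in q\setminus p$.
If $B\in\db$ is key-equal to $\theta(G)$, then $M_p(\rr[B])\subseteq M_p(\rr)$.
\end{lemma}
\begin{proof}
Let $\mu(q)\subseteq\rr[B]$.
If $\mu(G)\neq B$, then $\mu(q)\subseteq\rr$ and we are done.
Otherwise $\theta$ and $\mu$ agree on $\key{G}$.
Both map $q\setminus\{G\}$ into the consistent set $\rr$, so by Lemma~\ref{lem:agree} they agree on $G^{+}$.
By Lemma~\ref{lem:basic}(1), there is a valuation $\nu$ that equals $\theta$ on $\vars{q_G}$ and $\mu$ on $\vars{q\setminus q_G}$.
Then $\nu(q)\subseteq\rr$, and $\nu(p)=\mu(p)$ because $p$ is disjoint from $q_G$.
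\end{proof}

\begin{lemma}\label{lem:frugal}
Let $p$ be unattacked.
For every repair $\rr$, there is a repair $\rt$ with the same $p$-facts as $\rr$ such that all members of $M_p(\rt)$ are sure.
\end{lemma}
\begin{proof}
Among the repairs with the same $p$-facts as $\rr$, choose $\rt$ with $M_p(\rt)$ minimal under inclusion.
Let $S\in M_p(\rt)$, and let $\rs\supseteq S$ be a repair.
We must show $S\in M_p(\rs)$.

Among the repairs $\rt'$ that have the same $p$-facts as $\rr$ and satisfy $M_p(\rt')=M_p(\rt)$, take one sharing the most facts with $\rs$.
Choose $\theta$ with $\theta(p)=S$ and $\theta(q)\subseteq\rt'$.
Suppose $\theta(G)\notin\rs$ for some $G\in q$.
Then $G\notin p$.
Let $B\in\rs$ be key-equal to $\theta(G)$.
The repair $\rt'[B]$ has the same $p$-facts as $\rr$, and $M_p(\rt'[B])=M_p(\rt)$ by Lemma~\ref{lem:swap} and minimality.
It shares more facts with $\rs$ than $\rt'$ does, a contradiction.
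Hence $\theta(q)\subseteq\rs$.
\end{proof}

\subsection{One Strong Component}\label{sec:component}

A \emph{strong component} is a maximal set of atoms that can all reach one another in the attack graph; the name is unrelated to strong attacks.
In this subsection, $C$ is a strong component, $p\subseteq q\setminus C$ is such that $p\cup C$ is unattacked, and $S$ is a match of $p$.
Let $\calT_S$ be the family of matches $T$ of $C$ for which $S\cup T$ is a sure match of $p\cup C$.

\begin{lemma}\label{lem:step}
The match $S$ is sure if and only if every repair includes a member of $\calT_S$.
\end{lemma}
\begin{proof}
If a repair $\rr\supseteq S$ includes some $T\in\calT_S$, then $S\cup T\in M_{p\cup C}(\rr)$, and so $S\in M_p(\rr)$.
This proves the ``if'' part.

Now let $S$ be sure, and let $\rr$ be any repair.
Apply Lemma~\ref{lem:frugal} to $p\cup C$ and $\rr[S]$.
The resulting repair $\rt$ includes $S$, so there is $\theta$ with $\theta(p)=S$ and $\theta(q)\subseteq\rt$.
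By the choice of $\rt$, the match $\theta(p\cup C)$ is sure, so $\theta(C)\in\calT_S$.
Finally, $\theta(C)\subseteq\rr$ because $\rt$ and $\rr$ have the same $C$-facts.
\end{proof}

\begin{definition}
A family $\calT$ of consistent subsets of $\db$ is \emph{branching} if the following holds for every subfamily $\calU$ with at least two members.
If $\bigcap\calU\neq\emptyset$, then some block meets every member of $\calU$ but does not meet $\bigcap\calU$.
\end{definition}

Informally, sets that have a fact in common must part ways at a block that they all use.

\begin{example}
Consider the matches of the query $\{R_1(\underline{x},y)$, $R_2(\underline{y},z)$, $R_3(\underline{z},x)\}$.
Distinct matches containing $R_1(\underline{a},b)$ have distinct facts in the $R_2$-block with key $b$.
By symmetry, the matches form a branching family.
This can fail for $\{R_1(\underline{x},y),R_2(\underline{z},y)\}$, where $R_1(\underline{a},b)$ may join with facts from different $R_2$-blocks.
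\end{example}

The next lemma is the only place where the absence of strong cycles is used.

\begin{lemma}\label{lem:branching}
If the attack graph of $q$ has no strong cycle, then $\calT_S$ is branching.
\end{lemma}
\begin{proof}
Let $\calU\subseteq\calT_S$ consist of two or more sets with a common fact.
Fix one repair $\rr\supseteq S$.
For each $T\in\calU$, the repair $\rr[T]$ includes the sure match $S\cup T$.
So there is a valuation $\theta_T$ with $\theta_T(C)=T$ and $\theta_T(q\setminus C)\subseteq\rr$.
Let $X$ be the set of variables on which all these valuations agree.
Because of the common fact, $\vars{F}\subseteq X$ for some $F\in C$.

Every attack within $C$ lies on a cycle and is thus weak, and a weak attack $G\att H$ gives $H^{\boxplus}\subseteq G^{\boxplus}$.
Hence $\vars{C}\subseteq F^{\boxplus}$.
If $X$ were closed under all atoms, it would include $F^{\boxplus}$, and the members of $\calU$ would all be equal.
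So $X$ is not closed under some atom $H$.

By Lemma~\ref{lem:agree}, the facts $\theta_T(H)$, $T\in\calU$, lie in one block and are not all equal.
They cannot all belong to $\rr$, so $H\in C$ and $\theta_T(H)\in T$ for every $T\in\calU$.
This block is as required.
\end{proof}

\subsection{Avoiding a Branching Family}\label{sec:window}

What follows does not refer to a query.

\begin{definition}
Let $k\geq1$, and let $\calT$ be a family of consistent $k$-element subsets of $\db$.
A \emph{window system} for $\calT$ is a set $W\subseteq\db^{k}$ such that for all $(A_1,\dots,A_k)\in W$:
\begin{description}
\item[(W1)] $\{A_1,\dots,A_k\}\notin\calT$; and
\item[(W2)] every block contains a fact $B$ such that $(A_2,\dots,A_k,B)\in W$.
\end{description}
\end{definition}

The tuples in $W$ need not be consistent and may repeat facts.
For fixed $k$, the largest window system can be computed in polynomial time: start with all tuples that satisfy (W1), and delete tuples that violate (W2) until none does.

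\begin{lemma}\label{lem:window}
Let $k\geq1$, and let $\calT$ be a branching family of consistent $k$-element subsets of $\db$.
The following are equivalent.
\begin{enumerate}
\item Some repair includes no member of $\calT$.
\item $\calT$ has a nonempty window system.
\end{enumerate}
\end{lemma}
\begin{proof}
\fbox{$1\Rightarrow2$}
If $\rr$ is such a repair, take $W=\rr^{k}$.

\fbox{$2\Rightarrow1$}
Let $W$ be a nonempty window system.
We visit the blocks one by one and pick facts $B_1,B_2,\dots$ from them.
We keep a current tuple of $W$, initially arbitrary, and use (W2) to make each pick and shift it into the tuple.
Only the order of the blocks remains to be decided.

Let $P_j=\{B_1,\dots,B_j\}$.
Call $T\in\calT$ \emph{open} at time $j$ if $T$ meets $P_j$ and $T\cup P_j$ is consistent.
We maintain the following invariant, which is vacuous for $j=0$.
\begin{quote}
If $T$ is open at time $j$, then $T\cap P_j=\{B_i,B_{i+1},\dots,B_j\}$ for some $i\leq j$.
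\end{quote}
The invariant implies that $P_j$ includes no $T\in\calT$.
Indeed, such a $T$ would be open and would consist of the last $k$ picks.
These form the current tuple, contradicting (W1).

As long as there are unvisited blocks, one of them meets all open sets:
\begin{itemize}
\item
If no set is open, any unvisited block will do.
\item
If $T$ is the only open set, take the block of a fact in $T\setminus P_j$.
It is unvisited because $T\cup P_j$ is consistent.
\item
If several sets are open, they all contain $B_j$.
As $\calT$ is branching, some block meets all of them but not their intersection.
It is unvisited, since otherwise they would all contain the fact picked from it.
\end{itemize}
Pick $B_{j+1}$ from such a block $\blk$, and let $T$ be open at time $j+1$.
If $T$ does not meet $P_j$, then $T\cap P_{j+1}=\{B_{j+1}\}$.
Otherwise $T$ was open at time $j$, so it meets $\blk$, and by consistency it contains $B_{j+1}$.
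In both cases the invariant is preserved.

Once all blocks are visited, the picks form a repair that includes no member of $\calT$.
\end{proof}

\begin{example}
In Fig.~\ref{fig:db}, let $\calT$ consist of the four matches of the query.
The pairs of facts that do not form a match are a window system.
Suppose the first pick is $R_1(\text{Ann},\text{Carl})$.
The proof sends us to Carl's block, where we must pick $R_2(\text{Carl},\text{Bob})$.
Next come $R_1(\text{Bob},\text{Dora})$ and $R_2(\text{Dora},\text{Ann})$.
These four facts form a repair that falsifies the query.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
List the strong components as $C_1,\dots,C_\ell$ so that no attack goes from a later component to an earlier one.
Each set $p_i=C_1\cup\dots\cup C_i$ is unattacked.
Its matches number at most $|\db|^{|q|}$ and can be listed in polynomial time.
We compute the sure matches of $p_i$ for $i=\ell,\dots,0$.

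All matches of $p_\ell=q$ are sure.
Suppose the sure matches of $p_i$ are known, and let $S$ be a match of $p_{i-1}$.
With $p=p_{i-1}$ and $C=C_i$, we can read off $\calT_S$, whose members have $k=|C_i|$ facts each.
By Lemmas~\ref{lem:step}, \ref{lem:branching}, and~\ref{lem:window}, $S$ is sure exactly when the largest window system for $\calT_S$ is empty.
This is tested in polynomial time.
We accept if the empty match of $p_0=\emptyset$ is sure.
\end{proof}

\section{Discussion}\label{sec:discussion}

Restricted to acyclic queries, Theorem~\ref{thm:hard} is Theorem~2 of~\cite{Wij13}.
Theorem~\ref{thm:easy} contains Theorem~3 and Conjecture~1 of that paper.
It also covers the cycle queries $\{R_1(\underline{x_1},x_2),\dots,R_k(\underline{x_k},x_1)\}$, with or without an additional all-key atom on $x_1,\dots,x_k$, which are treated there by a separate graph algorithm.
In these queries every set $F^{\boxplus}$ contains all variables, so no attack is strong.

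The same lemmas give the correctness of the algorithm of Figueira et al.~\cite{FPSS25}.
That algorithm computes the least family $\Delta$ of subsets of $\db$, each of size at most $|q|$, that obeys two rules.
First, a set that satisfies $q$ belongs to $\Delta$.
Second, $S$ belongs to $\Delta$ if there is a block $\blk$ such that, for each $B\in\blk$, the set $S\cup\{B\}$ includes a member of $\Delta$.
The following is proved in Appendix~\ref{app:cert}.

\begin{corollary}[cf.~\cite{FPSS25}]\label{cor:cert}
Let $q$ be a Boolean conjunctive query without self-join whose attack graph has no strong cycle.
Then $\db\in\cqa{q}$ if and only if $\emptyset\in\Delta$.
\end{corollary}

Our proof concerns the boundary between \PTIME\ and \coNP-completeness.
It does not give the characterization of first-order expressibility in~\cite{Wij12,KW17} or the logarithmic space bound of~\cite{KW21}.
It would be interesting to know whether the avoidance problem of Lemma~\ref{lem:window} can be solved in logarithmic space for fixed $k$.
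Both theorems use the absence of self-joins.
With self-joins, there are tractable queries that the fixpoint algorithm does not solve~\cite{FPSS25}.

\appendix

\section{Proofs of Section~\ref{sec:attack}}\label{app:tree}

A \emph{join tree} is a tree on the atoms of $q$ in which, for each variable, the atoms containing it form a subtree.
A query is \emph{acyclic} if it has a join tree.
Each edge is labeled with the variables common to its two ends.
In~\cite{Wij13}, $F$ attacks $G\neq F$ if no label on the tree path from $F$ to $G$ is included in $F^{+}$.
The sets $F^{+}$ and $F^{\boxplus}$, and the meaning of weak and strong, are the same as ours.

The two notions of attack coincide.
If no label on the path is included in $F^{+}$, then the path is a witness.
Otherwise, delete an edge of the path whose label is included in $F^{+}$.
This splits the atoms into two parts, one containing $F$ and the other $G$.
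Every variable common to both parts is in the deleted label, so no witness leads from $F$ to $G$.

\section{Proofs of Section~\ref{sec:discussion}}\label{app:cert}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
By induction on the two rules, every repair that includes a member of $\Delta$ satisfies $q$.
This gives the ``if'' part.

For the converse, the case $\db=\emptyset$ is trivial, so assume $\db\neq\emptyset$.
By the second rule, $\Delta$ is closed under supersets of size at most $|q|$.
Moreover, if $S'\notin\Delta$ and $|S'|<|q|$, then every block has a fact $B$ with $S'\cup\{B\}\notin\Delta$.

We show for $i=\ell,\dots,0$ that all sure matches of $p_i$ are in $\Delta$.
The case $i=\ell$ is the first rule.
Assume the claim for $i$, let $k=|C_i|$, and let $S\notin\Delta$ be a match of $p_{i-1}$.
Note that $|S|+k\leq|q|$.
By the two properties above,
\[
W=\{(A_1,\dots,A_k)\in\db^k\mid S\cup\{A_1,\dots,A_k\}\notin\Delta\}
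\]
is nonempty and satisfies (W2).
It satisfies (W1) for $\calT_S$ by the induction hypothesis.
By Lemmas~\ref{lem:step}, \ref{lem:branching}, and~\ref{lem:window}, $S$ is not sure.
The case $i=0$ of the claim is the ``only if'' part.
\end{proof}

\end{document}
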